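# Stochastic Gradient Learning in Misspecified Autoregressive Models with Forecast Feedback: Criteria for Global Stability and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents fit an autoregression by the Stochastic Gradient algorithm, without a projection facility, in a univariate model where their forecast enters with a coefficient $a\neq0$. They may omit lags and ignore serially correlated or nonlinear disturbances. The disturbance is assumed to contain an innovation of positive, but arbitrarily small, variance.

We prove that the economy is almost surely stable if one fixed rule in the agents' class satisfies a small gain condition. If $0<a<1$, the rational expectations equilibrium is stable and no lags are omitted, learning tolerates the same size of unmodelled dynamics as rational expectations do.

For stationary invertible linear shocks, and regressions on lags and possibly a constant, we give one inequality to be checked at a restricted perceptions equilibrium. It implies that this equilibrium is unique and is learned almost surely from every initial value. For ARMA(1,1) shocks, $0<a<1$ and a stable rational expectations equilibrium, we find the threshold for $a$ below which long autoregressions approach rational expectations and above which they do not.

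**JEL Code:** C22, C62, D83, D84

**Key words:** Learning, forecast feedback, misspecification, restricted perceptions equilibrium

## Contents

1. Introduction
2. The Model
3. Stability Analysis
4. Convergence Analysis
5. Convergence Results

# Chapter 1. Introduction

When agents regress an endogenous variable on its own past, their estimates become coefficients of the process that they observe. A bad estimate can make this process explosive. A theory of learning must therefore say whether the agents can destabilize the economy before it can say what they learn.

The standard method leaves the first question open. Marcet/Sargent (1989a,b) use the ordinary differential equation (ODE) approach of Ljung (1977). The ODE is defined only for beliefs that induce a stable process, and a projection facility keeps the estimates among such beliefs. Evans/Honkapohja (1998) dispense with the projection, but when the regressors depend on the beliefs their conclusions are local. Zenner (1994) obtained a global theorem for the Stochastic Gradient (SG) algorithm. If the feedback coefficient satisfies $|a|<1$ and the rational expectations equilibrium (REE) is stable, the economy is stable and the agents learn the REE almost surely.

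Zenner's agents know which variables and lags matter, and their equilibrium forecast errors are martingale differences. His proof depends on this, since it makes the squared estimation error an almost supermartingale. One omitted lag or a slightly autocorrelated shock destroys that property. Yet such shocks appear already in Muth (1961), and misspecified rules are the subject of the literature on hidden states and restricted perceptions (Marcet/Sargent (1989b), Evans/Honkapohja (2001), Hommes/Zhu (2014)). We know of no global counterpart of Zenner's theorem for these models.

Experience in adaptive control suggests that none should be expected. Unmodified algorithms can be destabilized by small unmodelled dynamics or small disturbances (Rohrs et al. (1985), Xu/Li (2019)). Known remedies include a projection (Praly/Lin/Kumar (1989)) and an excitation that is strong relative to the disturbances (Radenkovic/Ydstie (1995)).

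We show that the forecast feedback model needs neither remedy. There are three main results.

1. **Stability (Theorems 3.3 and 3.4).** Let the disturbance be a nondegenerate innovation plus a predictable term, and let any exogenous regressors be persistently exciting. If one fixed rule available to the agents satisfies a small gain condition, the estimates and the mean square of the endogenous variable stay bounded almost surely. When no lags are omitted, $|a|<1$ and a stable REE suffice for *every* predictable term of bounded mean square. For $0<a<1$ we also find exactly how large this term may be relative to the endogenous variable. The margin is the same as under rational expectations.

2. **Convergence (Theorems 4.2 and 5.2).** For stationary invertible linear shocks we show when the ODE decides global convergence, although it is undefined for explosive beliefs. For regressions on lags and possibly a constant, this gives a criterion that involves only the equilibrium itself. Under correct specification it reduces to Zenner's condition $|a|<1$.

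3. **Long autoregressions (Theorem 5.4).** Let $|a|<1$, let the REE be stable, and let the shock be ARMA with transfer function $C$. If $|C|>|a|$ on the unit circle, the agents' departure from rational expectations is exponentially small in their number of lags. If $C$ takes the value $a$ inside the unit disc, the departure stays above a positive constant however many lags they add. For ARMA(1,1) shocks and $0<a<1$ these cases cover all but one value of $a$.

We take the model and a summation identity from Zenner (1994). The energy identity for the algorithm is classical (Goodwin/Ramadge/Caines (1981)), and sector conditions on a fixed comparison rule are familiar from Ortega/Praly/Landau (1985). Averaging by weak convergence is standard (Kushner/Yin (2003)).

Three steps appear to be new. The innovations bound the estimates at every date at which the sample mean square is moderate, and this replaces the projection. Explosive episodes may carry much of the energy of the path but take a vanishing share of its time, and Fatou's lemma disposes of them. Finally, a Fourier argument turns the orthogonality conditions at the equilibrium into an inequality on the whole region of stable beliefs.

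Chapter 2 states the assumptions. Chapter 3 treats stability and Chapter 4 develops the global ODE argument. Chapter 5 contains the convergence results and three examples.

# Chapter 2. The Model

With $L$ the lag operator, the reduced form is

$$\Phi(L)y_t=a\,y^e_t+u_t,\qquad t\ge1. \tag{2.1}$$

Here $y_t$ is real, $y_t^e$ is its forecast made at date $t-1$, and $\Phi(\zeta)=1-\phi_1\zeta-\dots-\phi_m\zeta^m$ with $m\ge0$. The unobserved term $u_t$ collects all other influences, including those of exogenous variables. **Throughout, $a\ne0$.**

**Example 2.1.** Muth's market with a production lag has $\Phi=1$ and $a<0$, and $u_t$ is a supply shock. Price setting with strategic complementarities gives $0<a<1$. Firms that follow fixed linear rules, like the naive firms in Zenner's Example 5.5, add lags to $\Phi$. Firms that follow nonlinear rules add a function of past prices to $u_t$. □

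For a sequence $v$ we write $\|v\|_T^2=\sum_{t=1}^T|v_t|^2$. For a power series $G$, $|G|_\infty$ is its maximum modulus on the unit circle, and $|G|_1$, $|G|_2$ are the $\ell^1$ and $\ell^2$ norms of its coefficients. A polynomial is *stable* if it has no zero in the closed unit disc. Constants in statements about a sample path may depend on that path.

## Assumptions

**Assumption (A.1): (Learning Rule)**
The agents use the regressor $z_t=(y_{t-1},\dots,y_{t-p},x_t')'$, with $p\ge1$ lags and $q\ge0$ exogenous variables. They set

$$y_t^e=\theta_{t-1}'z_t,\qquad \epsilon_t=y_t-y^e_t,\qquad \theta_t=\theta_{t-1}+r_t^{-1}z_t\epsilon_t,\qquad r_t=\sum_{s=1}^t|z_s|^2. \tag{2.2}$$

The initial values are arbitrary, subject to $z_1\ne0$. □

We allow $p<m$. We put $Z_t=\sum_{s\le t}z_sz_s'$ and $\lambda_t=|z_t|^2/r_t\in[0,1]$.

**Assumption (A.2): (Disturbances)**
There is a filtration $\{\mathcal F_t\}$ such that the initial values are $\mathcal F_0$-measurable and $u_t=d_t+w_t$, where $d_t$ is $\mathcal F_{t-1}$-measurable and $\{w_t\}$ is a martingale difference sequence. Almost surely,

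$$\sup_t \mathrm E[w_t^2|\mathcal F_{t-1}]<\infty,\qquad 0<\liminf_{T}\frac{\|w\|_T^2}{T}\le\limsup_T\frac{\|w\|^2_T}{T}<\infty,$$

and, for a constant $\delta\ge0$,

$$\|d\|_T\le\delta\|y\|_T+O(\sqrt T). \tag{2.3}$$

□

The term $d_t$ may be nonstationary and may depend on the whole past, including the agents' estimates. With $\delta=0$ it is any predictable sequence of bounded mean square, however large compared with $w$.

**Assumption (A.3): (Exogenous Regressors)**
If $q\geq1$, then $x_t$ is $\mathcal F_{\max(t-p-1,0)}$-measurable, and almost surely $\|x\|_T^2=O(T)$ and $\liminf_T T^{-1}\lambda_{\min}(\sum_{t\le T}x_tx_t')>0$. □

For convergence we need a stationary environment.

**Assumption (A.4): (Stationary Shocks)**
The initial values are nonrandom and $u_t=\eta'x_t+C(L)w_t$, where:

- $\{w_t\}_{t\in\mathbb Z}$ is i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$;
- $\{x_t\}$ is stationary, ergodic, square integrable and independent of $\{w_t\}$, and $\mathrm Ex_tx_t'$ is positive definite;
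- $C(0)=1$, $|C|_1<\infty$, and $C$ has no zero in the closed unit disc. □

Let $\mathcal F_t$ be generated by the whole process $x$ and by $w_s$, $s\le t$. Then (A.4) implies (A.2) with $\delta=0$, and (A.3).

## Fixed Rules and Equilibria

For $\theta=(\alpha_1,\dots,\alpha_p,\beta')'$ define

$$\Psi=\Phi-a,\qquad A_\theta(\zeta)=1-\sum_{j=1}^p\alpha_j\zeta^j,\qquad B_\theta=\Psi+aA_\theta .$$

Equation (2.1) can be written as

$$\Psi(L)y_t=u_t-a\epsilon_t. \tag{2.4}$$

Rational expectations mean $\epsilon_t=w_t$, so we call the REE stable if $\Psi$ is stable.

If the agents use a fixed rule $\theta$, then $B_\theta(L)y_t=a\beta'x_t+u_t$. Let $D$ be the open set of all $\theta$ for which $B_\theta$ is stable. The *feedback gain* of $\theta\in D$ is

$$k(\theta)=|aA_\theta/B_\theta|_\infty .$$

If $k(\theta)<1$, then $|aA_\theta|<|B_\theta|$ on the closed disc. Hence $\Psi$ is stable and, taking $\zeta=0$, $|a|<1$. Conversely, let $\Psi$ be stable and $p\ge m$. Then the agents' class contains a rule with

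$$A_\theta=B_\theta=\Psi/(1-a),\qquad k(\theta)=|a|. \tag{2.5}$$

Under (A.4), each $\theta\in D$ generates a stationary process $y^\theta$, with regressors $z^\theta$ and forecast errors $\epsilon^\theta$. Up to a positive factor, the vector field of the ODE approach is

$$h(\theta)=\mathrm E[z_t^\theta\epsilon_t^\theta],\qquad\theta\in D .$$

A zero of $h$ is a *restricted perceptions equilibrium* (RPE). It is the best rule in the agents' class for the process that it generates.

# Chapter 3. Stability Analysis

## Preliminary Results

We use two standard facts. First, if $\{v_t\}$ is predictable, then under (A.2)

$$\sum_{t\le T}v_tw_t=o(\|v\|_T^2)+O(1)\qquad\text{a.s.} \tag{3.1}$$

(Chow (1965), Lai/Wei (1982)). Second, if $B$ is stable and $A$ is a polynomial or a column of polynomials, then for every sequence $v$

$$\|A(L)v\|_T\le|A/B|_\infty\,\|B(L)v\|_T+O(1). \tag{3.2}$$

This is Parseval's identity, applied to the input $B(L)v$ truncated at $T$. The term $O(1)$ accounts for the geometrically decaying effect of the initial values.

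Given a comparison rule $\theta^\circ$, put

$$V_t=|\theta_t-\theta^\circ|^2,\qquad e_t=(\theta_{t-1}-\theta^\circ)'z_t,\qquad \xi_t=y_t-\theta^{\circ\prime}z_t=e_t+\epsilon_t .$$

**Lemma 3.1.** *Under (A.1),*

$$r_t(V_t-V_{t-1})=\xi_t^2-e_t^2-(1-\lambda_t)\epsilon_t^2, \tag{3.3}$$

$$Z_T(\theta_T-\theta^\circ)=\sum_{t\le T}z_te_t+\sum_{t\le T}r_t^{-1}Z_tz_t\epsilon_t. \tag{3.4}$$

**Proof.** By (2.2), the left side of (3.3) equals $2e_t\epsilon_t+\lambda_t\epsilon_t^2$, which is the right side. For (3.4), which is Zenner's identity (3.23), sum

$$Z_t(\theta_t-\theta^\circ)-Z_{t-1}(\theta_{t-1}-\theta^\circ)=z_te_t+Z_t(\theta_t-\theta_{t-1}).\qquad\blacksquare$$

The next lemma replaces the projection facility. It assumes nothing about the stability of the model.

**Lemma 3.2.** *Suppose (A.1)–(A.3). Almost surely, the following holds for every $K$ and every $\theta^\circ$, with $\mathcal T_K=\{T\ge1:r_{T+1}\le KT\}$.*

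*(i) There is $\kappa>0$ such that $\lambda_{\min}(Z_T)\ge\kappa T$ for all but finitely many $T\in\mathcal T_K$.*

*(ii) On $\mathcal T_K$, the quantities $V_T$, $\|e\|_T^2/r_{T+1}$ and $\|\epsilon\|_T^2/T$ are bounded.*

**Proof.** Suppose that (i) fails. The matrices $Z_T/T$ are bounded on $\mathcal T_K$. By compactness there are a unit vector $v$ and a sequence $T\to\infty$ in $\mathcal T_K$ along which $\|v'z\|_T^2=o(T)$.

By (A.3), one of the first $p$ coordinates of $v$ is nonzero. Let $v_j$ be the first. For $t>j$ we have $v'z_t=v_jw_{t-j}+g_t$, where $g_t$ is a linear combination of

$$y_{t-j}-w_{t-j},\quad y_{t-j-1},\ \dots,\ y_{t-p},\quad\text{and the components of }x_t .$$

Each of these variables is $\mathcal F_{t-j-1}$-measurable, and each has sum of squares $O(T)$ for $T\in\mathcal T_K$. We apply (3.1) to each separately, so that the exceptional null set does not depend on $v$ or $K$. This gives $\sum_{j<t\le T}g_tw_{t-j}=o(T)$ on $\mathcal T_K$. Hence

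$$\|v'z\|_T^2\ge v_j^2\|w\|^2_{T-j}+o(T),$$

which contradicts (A.2). This proves (i).

On $\mathcal T_K$ we have $\|y\|_T^2\le r_{T+1}=O(T)$, and so $\|u\|_T^2=O(T)$ by (A.2). Since $a\neq0$, (2.1) gives $\|y^e\|_T^2=O(T)$. Thus $\|e\|_T^2+\|\epsilon\|_T^2=O(T)$. The matrices $Z_t/r_t$ have norm at most one, so (3.4) yields

$$\lambda_{\min}(Z_T)\,|\theta_T-\theta^\circ|\le\sqrt{r_T}\,(\|e\|_T+\|\epsilon\|_T)=O(T).$$

Now (ii) follows from (i) and $r_{T+1}\ge\lambda_{\min}(Z_T)$. ∎

## Main Results

**Theorem 3.3.** *Suppose (A.1)–(A.3), and suppose that some $\theta^\circ\in D$ satisfies*

$$k(\theta^\circ)+\delta\,|1/B_{\theta^\circ}|_\infty<1. \tag{3.5}$$

*Then, almost surely,*

$$\sup_t|\theta_t|<\infty,\qquad\sum_{t\le T}y_t^2=O(T),\qquad\liminf_T\frac{\lambda_{\min}(Z_T)}T>0. \tag{3.6}$$

The agents need not know $\theta^\circ$, and it need not be an equilibrium.

**Proof.** Condition (3.5) does not involve the coefficients of $x_t$, so we take them to be zero. Write $A$, $B$, $k$ for $A_{\theta^\circ}$, $B_{\theta^\circ}$, $k(\theta^\circ)$, and put $b=|1/B|_\infty$. Then

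$$\xi_t=A(L)y_t,\qquad B(L)y_t=ae_t+u_t.$$

By (2.3) and (3.2),

$$(1-\delta b)\|B(L)y\|_T\le|a|\,\|e\|_T+O(\sqrt T).$$

Two more applications of (3.2) give

$$\|\xi\|_T\le\frac{k}{1-\delta b}\|e\|_T+O(\sqrt T),\qquad r_{T+1}=O(\|e\|_T^2+T).$$

Since $k/(1-\delta b)<1$, there are $\gamma>0$ and $M<\infty$ such that

$$\|\xi\|_T^2-\|e\|_T^2+2\gamma r_{T+1}\le MT\qquad\text{for all }T\ge1. \tag{3.7}$$

Let $K=\max(M/\gamma,r_2)$, and call the dates in $\mathcal T_K$ *calm*. Date 1 is calm. By Lemma 3.2,

$$H=\sup_{s\text{ calm}}\big(V_s+\|e\|_s^2/r_{s+1}\big)<\infty .$$

Let $T$ be a date that is not calm, and let $s$ be the last calm date before it. Put $g_t=\xi_t^2-e_t^2+\gamma(r_{t+1}-r_t)$. For $s<n\le T$ we have $\gamma r_{n+1}>Mn$, so (3.7) gives

$$\sum_{t=s+1}^ng_t\le\|\xi\|_n^2-\|e\|_n^2+\gamma r_{n+1}+\|e\|_s^2\le\|e\|_s^2 .$$

The weights $1/r_t$ are nonincreasing. Summation by parts therefore gives

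$$\sum_{t=s+1}^Tg_t/r_t\le\|e\|_s^2/r_{s+1}.$$

By (3.3) and $\log v\le v-1$,

$$V_t-V_{t-1}+\gamma\log(r_{t+1}/r_t)\le g_t/r_t.$$

Summing, we obtain

$$V_T+\gamma\log(r_{T+1}/r_{s+1})\le H .$$

Thus $V_T\le H$ and $r_{T+1}\le KT\exp(H/\gamma)$. Both bounds also hold at calm dates. The last assertion of (3.6) follows from Lemma 3.2(i), with $K\exp(H/\gamma)$ in place of $K$. ∎

For positive feedback and no omitted lags, the tolerance for unmodelled dynamics given by (3.5) is exact.

**Theorem 3.4.** *Let $\Psi$ be stable, $p\ge m$ and $|a|<1$. Put $\delta^*=\min_{|\zeta|=1}|\Psi(\zeta)|$.*

*(i) If (A.1)–(A.3) hold with $\delta<\delta^*(1-|a|)/(1-a)$, then (3.6) holds almost surely. For $0<a<1$ the condition is $\delta<\delta^*$.*

*(ii) Let $\delta>\delta^*$. For any initial values, $w$ and $x$ allowed by (A.1)–(A.3), there is a predictable $d$ satisfying (2.3) for which $\|y\|_T^2/T\to\infty$ almost surely.*

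*(iii) Under rational expectations the threshold is also $\delta^*$. That is, $\|y\|_T^2=O(T)$ if $\delta<\delta^*$, and the conclusion of (ii) holds if $\delta>\delta^*$.*

**Proof.** (i) Apply Theorem 3.3 to the rule (2.5).

(ii) Choose $\omega$ with $|\Psi(e^{i\omega})|=\delta^*$. If $p=1$, then $m\le1$ and we can take $\omega\in\{0,\pi\}$. Choose the predictable term $d_t$ so that (2.1) gives $y_t=t\cos\omega t+w_t$. Then $\|y\|_T^2$ and $r_T$ are of exact order $T^3$.

There is a rule $\theta^\circ$ that ignores $x_t$ and has $A_{\theta^\circ}(e^{i\omega})=0$. For this rule $\|\xi\|_T^2=O(T)$, and so $\sum\xi_t^2/r_t<\infty$. By (3.3), $\sum e_t^2/r_t<\infty$. Kronecker's lemma gives $\|e\|_T=o(\|y\|_T)$, and hence $\|\epsilon\|_T=o(\|y\|_T)$. By (2.4), $d=\Psi(L)y+a\epsilon-w$. Therefore

$$\|d\|_T=(\delta^*+o(1))\|y\|_T,$$

and (2.3) holds.

(iii) Now $\epsilon=w$, and the last computation applies unchanged. In the other direction, (3.2), (2.4) and (2.3) give $\delta^*\|y\|_T\le\delta\|y\|_T+O(\sqrt T)$. ∎

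# Chapter 4. Convergence Analysis

Theorem 3.3 does not say that the estimates eventually stay in $D$. It leaves room for infinitely many explosive episodes, each of which moves $\theta_t$ by a fixed amount. The usual ODE theorems therefore still do not apply. We first describe what the path looks like at most dates, and then control the remaining dates.

## Limits of the Empirical Distributions

Assume (A.1) and (A.4). Let $y^*$ be either zero or $y^{\theta^*}$ for a fixed $\theta^*\in D$. The process $N_t=(w_t,x_t,u_t,y_t^*)$ is stationary and ergodic.

Put $X_t=(\theta_t,\lambda_t,y_t,N_t)$ for $t\ge1$, and $X_t=X_1$ for $t<1$. For a given sample path, let $\mu_T$ be the uniform distribution on the $T$ shifted sequences $(X_{t+j})_{j\in\mathbb Z}$, $1\le t\le T$. We give the sequence space the product topology and use the same letters for its coordinates.

If $\mu_T\to\mu$ weakly along a subsequence, then along that subsequence

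$$\liminf\int\varphi\,d\mu_T\ge\int\varphi\,d\mu\qquad\text{for every continuous }\varphi\ge0. \tag{4.1}$$

**Lemma 4.1.** *Almost surely on the event $[r_T=O(T)]$, the family $\{\mu_T\}$ is tight, and every limit point $\mu$ as $T\to\infty$ is shift invariant. Under $\mu$:*

*(i) $\lambda_t=0$, the estimate $\theta_t$ equals a bounded random vector $\vartheta$ that does not depend on $t$, and $\mathrm E_\mu y_0^2<\infty$;*

*(ii) $N$ has its original law and is independent of $\vartheta$;*

*(iii) $\vartheta\in D$ and $y=y^\vartheta$ almost surely.*

**Proof.** By Lemma 3.2, $\theta_t$ is bounded, $r_t$ is of exact order $t$, and $\|\epsilon\|_T^2=O(T)$. Each coordinate has bounded second moments under $\{\mu_T\}$. This gives tightness and, by (4.1), $\mathrm E_\mu y_0^2<\infty$. A shift changes $\mu_T$ by at most $2/T$ in total variation, so $\mu$ is shift invariant. Summation by parts gives

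$$\sum_{t\le T}\big(\lambda_t+|\theta_t-\theta_{t-1}|\big)\le2\sum_{t\le T}\frac{|z_t|^2+\epsilon_t^2}{r_t}=O(\log T).$$

With (4.1), this proves (i).

By the ergodic theorem, $N$ has its original law under $\mu$. Let $\varphi$ and $F$ be bounded measurable functions. In $\mathrm E_\mu[\varphi(\vartheta)F(N)]$ we may replace $F(N)$ by its average over $n$ shifts, because $\vartheta$ is invariant. This average tends to $\mathrm EF(N)$, which proves (ii). In particular, the process is stationary conditionally on $\vartheta$, and $N$ keeps its law under this conditioning.

The model equation is a closed condition and passes to the limit. With $\beta$ the last $q$ coordinates of $\vartheta$,

$$B_\vartheta(L)y_t=(a\beta+\eta)'x_t+C(L)w_t\qquad\mu\text{-a.s.} \tag{4.2}$$

Put $b_j=\sigma^{-2}\mathrm E_\mu[y_0w_{-j}|\vartheta]$ for $j\in\mathbb Z$. Bessel's inequality gives $\sum b_j^2<\infty$.

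We claim that $b_j=0$ for $j<0$. Take a countable uniformly dense set of continuous functions $\varphi$ with compact support. By (3.1), almost surely,

$$T^{-1}\sum_{t\le T}\varphi(\theta_t,y_t)w_{t+j}\to0$$

for all these $\varphi$ and all $j\ge1$. The bounded second moments of $w$ allow us to pass to the limit. Hence $\mathrm E_\mu[w_j|\vartheta,y_0]=0$, which proves the claim.

Multiply (4.2) by $w_{t-j}$ and take expectations given $\vartheta$. The result is

$$B_\vartheta(\zeta)\sum_{j\ge0}b_j\zeta^j=C(\zeta),\qquad|\zeta|<1 .$$

Since $|C|$ is bounded away from zero on the disc, $1/B_\vartheta$ belongs to the Hardy space $H^2$. Thus the polynomial $B_\vartheta$ has no zero inside or on the unit circle, and $\vartheta\in D$. The only stationary solution of (4.2) is then $y^\vartheta$. ∎

## A Global Form of the ODE Argument

**Theorem 4.2.** *Suppose (A.1) and (A.4). Let $\theta^*$ be an RPE such that $k(\theta^*)<1$ and*

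$$(\theta-\theta^*)'h(\theta)<0\qquad\text{for all }\theta\in D\setminus\{\theta^*\}. \tag{4.3}$$

*Then $\theta_t\to\theta^*$ almost surely, for all initial values, whether or not $\theta_0\in D$.*

**Proof.** Take $\theta^\circ=\theta^*$. Write $A$, $B$, $y^*$, $z^*$, $\epsilon^*$ for the polynomials and stationary processes of this rule. Theorem 3.3 applies. Fix a path on which (3.6), Lemma 4.1 and the ergodic limits used below hold.

*Step 1: Choice of dates.* Let $\ell=\limsup V_t<\infty$, and put

$$F_T=\sum_{t\le T}r_t(V_t-V_{t-1})=r_TV_T-\sum_{t\le T}|z_t|^2V_{t-1}.$$

The last sum is at most $(\ell+o(1))r_T$. Choose a sequence $T\to\infty$ along which $V_T\to\ell$ and $\mu_T\to\mu$. All limits in $T$ below are taken along this sequence. Since $r_T=O(T)$,

$$\liminf F_T/T\ge0. \tag{4.4}$$

*Step 2: Explosive episodes contribute with the right sign.* Put $\Delta=y-y^*$ and $v=A(L)\Delta$. Then

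$$B(L)\Delta_t=ae_t,\qquad\xi_t=\epsilon_t^*+v_t. \tag{4.5}$$

Fix $k$ with $k(\theta^*)<k<1$. By the Fejér–Riesz theorem there is a real polynomial $Q$ with

$$|A|^2+|Q|^2=k^2|B|^2/a^2\qquad\text{on the unit circle}.$$

Apply (3.2) to the column $(A,Q)'$ and use $\|e\|_T^2=O(T)$. We get

$$\|v\|_T^2+\|Q(L)\Delta\|_T^2\le k^2\|e\|_T^2+O(\sqrt T).$$

Together with (3.3), this gives

$$F_T+(1-k)\|e\|_T^2\le\sum_{t\le T}\psi_t+O(\sqrt T), \tag{4.6}$$

where

$$\psi_t=(\epsilon_t^*+v_t)^2-\frac{v_t^2+(Q(L)\Delta_t)^2}{k}-(1-\lambda_t)\epsilon_t^2 .$$

Maximizing over $v_t$ shows that $\psi_t\le(\epsilon_t^*)^2/(1-k)$. The difference of the two sides is a nonnegative continuous function of finitely many coordinates of $X$, so (4.1) applies to it. The averages of $(\epsilon_t^*)^2$ converge to their expectation by the ergodic theorem. Hence

$$\limsup T^{-1}\sum_{t\le T}\psi_t\le\mathrm E_\mu\psi_0 .$$

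Under $\mu$ the process $\Delta$ is stationary and square integrable, and (4.5) holds. By the choice of $Q$,

$$\mathrm E_\mu[v_0^2+(Q(L)\Delta_0)^2]=k^2\mathrm E_\mu e_0^2.$$

Also $\lambda_0=0$ and $\xi_0=e_0+\epsilon_0$. Therefore $\mathrm E_\mu\psi_0=2\mathrm E_\mu e_0\epsilon_0+(1-k)\mathrm E_\mu e_0^2$. By Lemma 4.1 and (4.6),

$$\limsup\frac{F_T+(1-k)\|e\|_T^2}{T}\le2\,\mathrm E_\mu[(\vartheta-\theta^*)'h(\vartheta)]+(1-k)\mathrm E_\mu e_0^2. \tag{4.7}$$

*Step 3: The forecasts approach those of $\theta^*$.* By (4.4) and (4.1), the left side of (4.7) is at least $(1-k)\mathrm E_\mu e_0^2$. Condition (4.3) therefore forces $\vartheta=\theta^*$ $\mu$-almost surely. The right side of (4.7) is then zero. Using (4.4) again, we find $\|e\|_T^2=o(T)$.

*Step 4: The estimates converge.* By (4.5) and (3.2), $\|z-z^*\|_T$ and $\|\epsilon-\epsilon^*\|_T$ are $o(\sqrt T)$. So (3.4) becomes

$$Z_T(\theta_T-\theta^*)=\sum_{t\le T}r_t^{-1}Z_tz_t^*\epsilon_t^*+o(T).$$

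Since $h(\theta^*)=0$, the sums $S_t=\sum_{s\le t}z_s^*\epsilon_s^*$ are $o(t)$. The matrix $Z_{t+1}/r_{t+1}-Z_t/r_t$ has norm at most $2\lambda_{t+1}$. Summation by parts bounds the norm of the sum on the right by

$$|S_T|+2\sum_{t<T}|z_{t+1}|^2\frac{|S_t|}{r_{t+1}}=o(T).$$

The lower bound on $\lambda_{\min}(Z_T)$ now gives $V_T\to0$ along our sequence. Hence $\ell=0$. ∎

# Chapter 5. Convergence Results

In this chapter we assume (A.1) and (A.4), and that the agents fit an *autoregression with or without a constant*. That is, either $x_t\equiv1$ or $q=0$.

## Restricted Perceptions Equilibria

Let $\theta,\theta^\circ\in D$ and put $e_t=(\theta-\theta^\circ)'z_t^\theta$. The stationary form of (4.5) gives

$$\epsilon^\theta=\epsilon^{\theta^\circ}-\Big(1-\frac{aA_{\theta^\circ}}{B_{\theta^\circ}}\Big)(L)\,e,\qquad(\theta-\theta^\circ)'h(\theta)=\mathrm E\,e_t\epsilon_t^\theta. \tag{5.1}$$

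**Proposition 5.1.** *If some $\theta^\circ\in D$ has $k(\theta^\circ)<1$, then an RPE exists. Every RPE $\theta$ satisfies*

$$\Big|\frac{(A_{\theta^\circ}-A_\theta)C}{B_\theta}\Big|_2\le\frac1{1-k(\theta^\circ)}\Big|\frac{A_{\theta^\circ}C}{B_{\theta^\circ}}-1\Big|_2. \tag{5.2}$$

**Proof.** First let $q=0$. Denote the left side of (5.2) by $n(\theta)$ and the right side by $n_0$. We have $\mathrm Ee_t^2=\sigma^2n(\theta)^2$ and $\mathrm Ee_tw_t=0$. So (5.1) and the Cauchy–Schwarz inequality give

$$(\theta-\theta^\circ)'h(\theta)\le\sigma^2(1-k(\theta^\circ))\,n(\theta)\,(n_0-n(\theta)).$$

This proves (5.2).

The set $D$ is bounded, because stable polynomials of bounded degree with constant term one have bounded coefficients. At a boundary point of $D$, $B_\theta$ has a zero on the unit circle. Since

$$a(A_{\theta^\circ}-A_\theta)/B_\theta=B_{\theta^\circ}/B_\theta-1,$$

Fatou's lemma shows that $n(\theta)\to\infty$ as $\theta\to\partial D$.

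Hence the open set $U=\{\theta\in D:n(\theta)<n_0+1\}$ contains $\theta^\circ$ and has compact closure in $D$. On $\partial U$ we have $(\theta-\theta^\circ)'h(\theta)<0$. The linear homotopy between the continuous maps $h(\theta)$ and $\theta^\circ-\theta$ therefore has no zero on $\partial U$. So $h$ has nonzero Brouwer degree on $U$ and vanishes somewhere.

With a constant, $\theta$ is an RPE if and only if $\mathrm E\epsilon_t^\theta=0$ and its lag coefficients form an RPE of the centered model. Since $\Psi(1)\neq0$, the first condition holds exactly for $\beta=A_\theta(1)\eta/\Psi(1)$. ∎

Condition (4.3) concerns all of $D$, a set that need not be convex. The next theorem replaces it by a condition at the equilibrium alone. For an RPE $\theta^*$ with polynomials $A$, $B$, define on the unit circle

$$f=\sigma^2|C/B|^2,\qquad W(\zeta)=\sum_{j>p}\operatorname{Cov}(\epsilon_t^*,y_{t-j}^*)\,\zeta^j .$$

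Thus $f/2\pi$ is the spectral density of $y^*$, and $W$ collects the correlations that the agents overlook. The series converges absolutely. Put

$$\Gamma(\theta^*)=|a|\max_{|\zeta|=1}\frac{|A|+2|W|/f}{|B|}.$$

**Theorem 5.2.** *Suppose (A.1) and (A.4), with $x_t\equiv1$ or $q=0$. If an RPE $\theta^*$ satisfies $\Gamma(\theta^*)<1$, then it is the only RPE, and $\theta_t\to\theta^*$ almost surely for all initial values.*

If $C=1$, $p\ge m$ and $\Psi$ is stable, the REE has $A=B$ and $W=0$. Then $\Gamma=|a|$, and we recover the condition of Zenner's Theorem 5.3.

**Proof.** We have $k(\theta^*)\le\Gamma(\theta^*)<1$. It remains to prove (4.3), which also gives uniqueness. Fix $\theta\in D\setminus\{\theta^*\}$ and put

$$P=A-A_\theta,\qquad R=B/B_\theta,\qquad G=PR .$$

The polynomial $P$ has degree at most $p$, and $P(0)=0$. The function $R$ is analytic and has no zeros on the closed disc. Since $B-B_\theta=aP$,

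$$R-1=aG/B. \tag{5.3}$$

After subtracting means, $y^\theta$ equals $R(L)y^*$, and $e=(\theta-\theta^*)'z^\theta$ equals $G(L)y^*$. At the RPE, $\epsilon_t^*$ has mean zero and is uncorrelated with $y^*_{t-1},\dots,y^*_{t-p}$. Writing $\int$ for the normalized integral over the unit circle, we therefore have

$$\mathrm Ee_t\epsilon_t^*=\int PR\,\overline W .$$

The function $P\overline R$ has no Fourier coefficient of index greater than $p$, and $W$ has no others. So $\int P\overline R\,\overline W=0$, and

$$\mathrm Ee_t\epsilon_t^*=\int P(R-\overline R)\overline W .$$

The distance from the point $1$ to the line through $0$ and $R$ is $|\sin\arg R|$. Hence $|\sin\arg R|\le|R-1|$. With (5.3), this gives

$$|P|\,|R-\overline R|=2|G|\,|\sin\arg R|\le2|a|\,|G|^2/|B| .$$

The effect of the misspecification is thus at most quadratic in $G$, on the whole of $D$.

Now use (5.1) with $\theta^\circ=\theta^*$, and separate means from fluctuations:

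$$\begin{aligned}(\theta-\theta^*)'h(\theta)&\le\int\frac{2|a||W|}{|B|}|G|^2-\int\operatorname{Re}\Big(1-\frac{aA}B\Big)|G|^2f-\Big(1-\frac{aA(1)}{B(1)}\Big)(\mathrm Ee_t)^2\\&\le-(1-\Gamma(\theta^*))\Big(\int|G|^2f+(\mathrm Ee_t)^2\Big).\end{aligned}$$

If $P\ne0$, the last integral is positive. If $P=0$, then $e_t$ is a nonzero constant. So (4.3) holds, and Theorem 4.2 applies. ∎

**Corollary 5.3.** *In the setting of this chapter, fix a stable $\Phi$, a lag length $p$ and the shock process. If $|a|$ is small enough, there is a unique RPE, and $\theta_t$ converges to it almost surely for all initial values.*

**Proof.** For small $|a|$ we have $k(0)=|a/\Phi|_\infty<1$, so an RPE exists. Its polynomial $A$ belongs to a best linear predictor and is therefore stable. Hence $|A|_1\le2^p$, and $|B-\Phi|_1\to0$ as $a\to0$. It follows that $|W|$, $1/f$ and $1/|B|$ stay bounded, so that $\Gamma=O(|a|)$. ∎

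## Long Autoregressions

We now ask whether agents who know nothing about the shocks can approach rational expectations by using many lags. We measure their departure from rationality by

$$J_T=\frac1T\sum_{t\le T}\big(y_t^e-\mathrm E[y_t|\mathcal F_{t-1}]\big)^2=\frac1T\|\epsilon-w\|_T^2 .$$

**Theorem 5.4.** *Suppose (A.1) and (A.4), with $x_t\equiv1$ or $q=0$. Let $|a|<1$, let $\Psi$ be stable, and let $C$ be analytic on a neighbourhood of the closed unit disc, as it is for ARMA shocks.*

*(i) Suppose that $|C|>|a|$ on the unit circle. Then for every sufficiently large $p$ there is a unique RPE, and $\theta_t$ converges to it almost surely for all initial values. Moreover, $J_T$ converges almost surely to a constant that is exponentially small in $p$.*

*(ii) Suppose that $C(\zeta)=a$ for some $|\zeta|<1$. Then there is a constant $J_0>0$, independent of $p$, such that $\liminf_TJ_T\ge J_0$ almost surely for every $p\ge m$.*

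**Proof.** (i) By the minimum modulus principle, $|C|>|a|$ on the closed disc. Put

$$A_\infty=\frac{\Psi}{C-a},\qquad B_\infty=\Psi+aA_\infty=\frac{\Psi C}{C-a}.$$

Both functions are analytic and have no zeros on a neighbourhood of the closed disc. Also $A_\infty(0)=1$ and $A_\infty/B_\infty=1/C$.

Let $A_{\theta^\circ}$ be the Taylor polynomial of $A_\infty$ of degree $p$. Then $|A_{\theta^\circ}-A_\infty|_1=O(\varrho^p)$ for some $\varrho<1$. For large $p$ we have $\theta^\circ\in D$. Moreover $k(\theta^\circ)\to|a/C|_\infty<1$, and the right side of (5.2) is $O(\varrho^p)$.

By Proposition 5.1 there is an RPE $\theta^*$. Let $A$, $B$ be its polynomials, and put $P=A_{\theta^\circ}-A$. Then (5.2) gives

$$|P|_2\le|B|_\infty\,|1/C|_\infty\,|PC/B|_2\le\big(|B_{\theta^\circ}|_\infty+\sqrt p\,|P|_2\big)\,O(\varrho^p).$$

Hence $|P|_2=O(\varrho^p)$, and so $|A-A_\infty|_1=O(\sqrt p\,\varrho^p)$.

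Inversion is locally Lipschitz in the Banach algebra of power series with norm $|\cdot|_1$. So $|C/B|_1$ stays bounded, and $|AC/B-1|_1=O(\sqrt p\,\varrho^p)$. Since $w_t$ is uncorrelated with past values of $y^*$,

$$|W|_\infty\le\sigma^2\,|AC/B-1|_1\,|C/B|_1\to0 .$$

The functions $f$ and $|B|$ stay bounded away from zero. Thus $\Gamma(\theta^*)\to|a/C|_\infty<1$, and Theorem 5.2 applies for large $p$.

Finally, $\theta_t\to\theta^*$ and $r_T=O(T)$ give $\|e\|_T^2=o(T)$ in (4.5). Hence $\|\epsilon-\epsilon^*\|_T^2=o(T)$, and

$$J_T\to\sigma^2|AC/B-1|_2^2=O(p\varrho^{2p}).$$

(ii) Choose $s<1$ such that $C-a$ has a zero inside the circle $|\zeta|=s$ and none on it. Let $c_0>0$ be the minimum of $|C-a|$ on this circle. For every $\theta\in D$, the function $G=A_\theta C/B_\theta-1$ satisfies

$$(C-a)-aG=\Psi C/B_\theta .$$

The right side has no zero in the unit disc. By Rouché's theorem, $|aG|\ge c_0$ at some point of modulus $s$. At that point $|G|^2\le|G|_2^2/(1-s^2)$. Therefore

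$$\mathrm E(\epsilon_t^\theta-w_t)^2\ge\sigma^2|G|_2^2\ge J_0:=\sigma^2(1-s^2)c_0^2/a^2 .$$

For $p\ge m$, Theorem 3.4(i) gives $r_T=O(T)$ almost surely. By Lemma 4.1, every limit point $\mu$ satisfies $\mathrm E_\mu(\epsilon_0-w_0)^2\ge J_0$. The assertion follows from (4.1). ∎

The REE has transfer function $(C-a)/\Psi$, so in case (ii) it is not invertible. That noninvertibility obstructs equilibria based on price histories is known from Futia (1981). Part (ii) shows that the obstruction persists along the learning path, whether or not the estimates converge.

**Corollary 5.5.** *In Theorem 5.4 let $0<a<1$ and $C(\zeta)=(1+\tau\zeta)/(1-\rho\zeta)$, with $|\rho|,|\tau|<1$. Put*

$$a^*=\min\Big\{\frac{1+\tau}{1-\rho},\ \frac{1-\tau}{1+\rho}\Big\}.$$

*Then conclusion (i) holds if $a<a^*$, and conclusion (ii) holds if $a>a^*$. For AR(1) shocks, $a^*=1/(1+|\rho|)$.*

**Proof.** If $C\equiv1$, then $a^*=1$ and the claim is immediate. Otherwise $C$ maps the unit disc onto the disc whose diameter joins the positive numbers $C(1)$ and $C(-1)$. This disc contains $C(0)=1$. So the minimum of $|C|$ is $a^*$, and every $a\in(a^*,1)$ is attained inside the unit disc. ∎

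For other shocks, or for $a<0$, the two cases of Theorem 5.4 can leave a gap, which we have not closed. We also do not claim that $\Gamma<1$ is necessary for convergence.

## Examples

The first example shows that Theorem 5.2 gives explicit bounds that are uniform in the lag length.

**Example 5.6: (Muth's Market with Autocorrelated Shocks)**
Let $\Phi=1$, $|a|<1$ and $C=1/(1-\rho\zeta)$ with $|\rho|<1$. Let $p\ge1$ be arbitrary. Since $k(0)=|a|$, an RPE exists.

The centered equilibrium process is autoregressive with polynomial $S=(1-\rho\zeta)B$, of degree at most $p+1$. Let $\nu$ be its partial autocorrelation at lag $p+1$. The Durbin–Levinson recursion gives, on the unit circle,

$$S=A-\nu\zeta^{p+1}\overline A,\qquad(1-\nu^2)A=S+\nu\zeta^{p+1}\overline S .$$

Comparing leading coefficients gives $|\nu|=|a\rho\alpha_p|$. Since $\alpha_p$ is itself a partial autocorrelation, $|\nu|\le|a\rho|$.

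The covariances that define $W$ are the Fourier coefficients of $Af=\sigma^2A/|S|^2$ of index greater than $p$. Hence

$$W=\frac{\sigma^2\nu\,\zeta^{p+1}}{(1-\nu^2)S},\qquad\Gamma\le|a|\,(1+|\rho|)\,\frac{1+3|a\rho|}{1-a^2\rho^2}.$$

For $|a|\le1/4$ the bound is less than $14/15$. In this range, for every $\rho$ and every $p$, the RPE is unique and is learned almost surely from all initial values. □

**Example 5.7: (Least Squares with One Lag)**
Keep this market, and let $p=1$, $q=0$ and $0<a<1$. With one regressor, (2.2) is ordinary least squares.

Here $D=(-1/a,1/a)$, and the first autocorrelation of $y^\theta$ is $(a\theta+\rho)/(1+a\rho\theta)$. So $h(\theta)$ has the sign of

$$\rho-(1-a)\theta-a\rho\theta^2 .$$

This polynomial is positive at $-1/a$ and $-1$, and negative at $1$ and $1/a$. It therefore has exactly one zero $\theta^*$ in $D$. This zero lies in $(-1,1)$, and (4.3) holds. The condition $k(\theta^*)<1$ reduces to $2a|\theta^*|<1+a$, which is true.

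By Theorem 4.2, least squares converges to $\theta^*$ almost surely for all $0<a<1$ and $|\rho|<1$. This includes the range $a>1/(1+|\rho|)$, in which no lag length brings SG learners close to rational expectations. □

**Example 5.8: (Too Few Lags)**
When lags are omitted, condition (3.5) cannot be replaced by $|a|<1$ and stability of the REE. Let $p=1$, $-1<a<0$ and $\Phi=1+\tau\zeta^2$ with $1<\tau<1-a$.

Then $\Psi=1-a+\tau\zeta^2$ is stable. But the zeros of $B_\theta=1-a\alpha_1\zeta+\tau\zeta^2$ have product $1/\tau<1$, so $D$ is empty. By Lemma 4.1, the event $[r_T=O(T)]$ has probability zero. Hence $\limsup_T T^{-1}\sum_{t\le T}y_t^2=\infty$ almost surely. By Theorem 3.4, the same economy is almost surely stable as soon as the agents add a second lag. □
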